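# Identification Through Sparsity: A Short Consistency Proof for the ℓ₁-Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Freyaldenhoven (2025) states that an ℓ₁-rotation recovers the loadings of local factors at rate $n^{-1/4}$. We give a short, self-contained proof of a corrected version. A correction is unavoidable: as printed the theorem is vacuous, and under the natural non-vacuous reading it is false. We amend it in five places and show by example that no amendment can be dropped. The conclusion is kept in full, and the rate improves to $n^{-1/2}$ when the identification margin is bounded away from zero.

JEL codes: C38, C55

KEYWORDS: factor models, rotation criteria, sparsity, consistency

## 1 Introduction

A factor model determines the space spanned by its loading vectors, but not the vectors themselves. Freyaldenhoven (2025), henceforth F25, proposes to recover the sparse ones in two steps. The first finds the local minima of the ℓ₁-norm on the unit sphere of an estimated loading space. The second selects among them by counting large entries. The main result, Theorem 4 of F25, states that this recovers the loadings of every local factor at rate $n^{-1/4}$.

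We give a short proof of this conclusion. **We do not prove the statement as printed, which has no non-vacuous proof.** Read literally, Definition 4 of F25 describes the empty set. Once that is repaired in the natural way, the theorem has counterexamples. We therefore make five amendments, two to the algorithm and three to the hypotheses:

1. The rank check in the selection step has a positive tolerance.
2. Ties in the selection step are broken by a stated rule.
3. The constant in the ℓ₁-margin condition is large enough relative to the noise. The exponent is unchanged.
4. The counting condition holds locally uniformly in its weight vector.
5. The rotation matrix $H$ is bounded, as well as its inverse.

The theorem is false if any one of these is removed. In other respects our version is stronger. It does not need Assumption 2(e) of F25, it imposes sparsity only on the column being estimated, and its rate improves with the margin.

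The argument in F25, the only one we know for this estimator, proceeds in stages. It treats exact sparsity using two auxiliary lemmas, then approximate sparsity, then estimation error, and it adds a separate theorem on the global minimizer of the count.[^1] We replace the first three stages with one inequality that holds on the whole sphere and follows from the triangle inequality. We do not need the global minimizer at all. The rest of our proof handles the selection among nearly identical candidates, which the proof of Theorem 4 in F25 does not address.

Several ingredients are borrowed. The orthogonal decomposition around the true loading vector, the use of a proxy for that vector, and the counting argument come from F25. Related conditions for ℓ₁ local minima appear in dictionary learning (Gribonval and Schnass 2010, Wu and Yu 2018). Finding a local minimum by minimizing over a small ball is standard (e.g., Gribonval et al. 2015). Zhu et al. (2018) and Ding et al. (2019) study the same objective for subspace recovery, and our use of its first-order condition follows that line of work. Liu et al. (2023) and Cui et al. (2026) prove consistency for other sparse rotations under different assumptions.

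Section 2 fixes notation and Section 3 explains the idea. Sections 4 and 5 treat the two norms, and Section 6 proves the main theorem. Section 7, which is not part of the proof, gives the counterexamples.

[^1]: This description follows the main text of the June 2025 version. We have not seen its Online Appendix, and we use no result from either.

## 2 Preliminaries

Let $\Lambda^*$ be the nonrandom $n\times r$ loading matrix, with fixed rank $r\ge2$. For $x,y\in\mathbb R^n$ write

$$\langle x,y\rangle=\frac{x'y}{n},\qquad |x|_2=\langle x,x\rangle^{1/2},\qquad |x|_1=\frac1n\sum_i|x_i|,\qquad |x|_\infty=\max_i|x_i|,$$

so that $|x|_1\le|x|_2\le|x|_\infty$. Each column of $\Lambda^*$ has $|\lambda^*_{\bullet l}|_2=1$. The usual Euclidean or Frobenius norm is $\|\cdot\|$. The vector $x^{\mathcal G}$ equals $x$ on $\mathcal G$ and zero elsewhere. Let $h=1/\log n$ and $\|x\|_a=\#\{i:|x_i|>h\}$. We abbreviate "with probability approaching one" to w.p.a.1.

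Fix a factor $k$. Write $\lambda=\lambda^*_{\bullet k}$, and let $\mathcal A$ be its active set. Below, $c$ and $C$ are positive constants.

**Assumption 1.** *Every row satisfies $\|\lambda^*_{i\bullet}\|\le C$. Moreover, $|\lambda_i|>c$ on $\mathcal A$, $\sum_{i\notin\mathcal A}|\lambda_i|=O(\sqrt n)$, and $\max_{i\notin\mathcal A}|\lambda_i|=o(h)$.*

**Assumption 2.** *The initial estimate is $\Lambda^0=\Lambda^*H+E$, where $\Lambda^{0\prime}\Lambda^0/n=I$ and*

*(a) $\|H\|\le C$ and $\|H^{-1}\|\le C$;*

*(b) $\|E\|=O_p(1)$, $\max_i\|E_{i\bullet}\|=o_p(h)$, and $\|E_{i\bullet}\|=O_p(n^{-1/2})$ for each $i$.*

Assumption 2 of F25 imposes our Assumption 1 on every factor. It also requires active sets of size proportional to $n$. Its part (e) requires that, for each fixed $w$, the absolute entries of $\Lambda^*w$ avoid an interval of fixed relative width around $h$.

Assumption 3 of F25 requires the entries of $E$ to be $O_p(n^{-1/2})$. We read this as uniform in $i$, in which case it implies part (b). It bounds only $H^{-1}$. The bound on $H$ (Amendment 5) corresponds to the usual condition that $\Lambda^{*\prime}\Lambda^*/n$ does not approach singularity.

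Let $S=\{\Lambda^0R:\|R\|=1\}$ be the unit sphere of the estimated loading space. A *local minimum* always means a local minimizer of $|\cdot|_1$ on $S$. Each local minimum has a zero entry, and there are finitely many.[^2]

Let $u$ be a point of $S$ nearest to $\lambda$, and define the noise level $\delta$ by

$$\rho=|\lambda^{\mathcal A^c}|_1,\qquad \epsilon=\max\{|u-\lambda|_2,\ \|E\|/\sqrt n\},\qquad \delta=2\rho+3\epsilon .$$

Let $e_k$ be the $k$th coordinate vector. The vector $\Lambda^0H^{-1}e_k=\lambda+EH^{-1}e_k$ lies within $C\|E\|/\sqrt n$ of $\lambda$, and normalizing it at most doubles this bound. Hence $\delta=O_p(n^{-1/2})$.

For $x=\Lambda^0R$, define the weights $w(x)=HR$. They are linear in $x$, with

$$x=\Lambda^*w(x)+ER,\qquad \|w(x)\|\le C|x|_2. \tag{1}$$

Since $w(\Lambda^0H^{-1}e_k)=e_k$, every $x\in S$ satisfies

$$\|w(x)-e_k\|\le C|x-\lambda|_2+C^2\epsilon,\qquad |x_i-\lambda_i|\le C\|w(x)-e_k\|+\|E_{i\bullet}\|. \tag{2}$$

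[^2]: Suppose some $y\in S$ with $y\perp x$ vanishes wherever $x$ does. For small $\theta\ne0$, we have $|x+\theta y|_1+|x-\theta y|_1=2|x|_1$ while $|x\pm\theta y|_2>1$. So $x$ is not a local minimum. A local minimum is therefore determined up to sign by its set of zeros, and this set is nonempty.

## 3 Intuition

Take two loading vectors with disjoint supports and no noise. Then

$$|\lambda^*_{\bullet1}\cos\theta+\lambda^*_{\bullet2}\sin\theta|_1=|\cos\theta|\,|\lambda^*_{\bullet1}|_1+|\sin\theta|\,|\lambda^*_{\bullet2}|_1 .$$

As $\theta$ leaves zero, the second term rises linearly and the first falls only quadratically.

In general, moving a distance $t$ from $\lambda$ changes the objective by at least $\mu t-t^2-\delta$, where $\mu$ is a margin defined below. Thus $\lambda$ sits in a well whose depth is at least of order $\mu^2$. The well survives the noise when $\mu^2>4\delta$. Since $\delta$ is of order $n^{-1/2}$, this explains the exponent $1/4$.

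## 4 Minimizing the ℓ₀-norm

Let $\Lambda^*_{i,-k}$ be row $i$ of $\Lambda^*$ without its $k$th entry.

**Definition 1.** *We write $k\in\mathcal I_{\ell_0}$ if, for every $M>1$ and all large $n$,*

$$\#\{i\notin\mathcal A:|\Lambda^*_{i,-k}z|>Mh\}\;>\;\#\{i\in\mathcal A:|\lambda_i-\Lambda^*_{i,-k}z|\le Mh\} \tag{3}$$

*for all $z$ with $1/M\le\|z\|\le M$.*

**Remark 1.** Definition 4 of F25, with an omitted absolute value supplied, compares these counts at threshold $h$ for *all* $z\ne0$. For any $n$, the left side is zero when $z$ is small enough, so no factor qualifies.

The natural reading is that the inequality holds for each fixed $z\neq0$ once $n$ is large. We call this the *pointwise reading*. Under it the factor $M$ is immaterial, as one sees by applying Assumption 2(e) of F25 to finitely many multiples of a weight vector. Definition 1 thus adds only local uniformity in $z$ (Amendment 4).

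**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $k\in\mathcal I_{\ell_0}$. Fix $\gamma\in(0,1)$. Then w.p.a.1, every $x\in S$ with $\|x\|_a\le|\mathcal A|$ has $|w_k(x)|\le\gamma$ or $\|w_{-k}(x)\|\le\gamma$.*

*Proof.* Suppose both exceed $\gamma$. Then (3) applies with $z=-w_{-k}/w_k$ and $M=2C/\gamma$. It shows that more than $|\mathcal A|$ indices have $|\lambda_i^{\mathcal A}-\Lambda^*_{i,-k}z|>Mh$. By (1), each of them has

$$|x_i|\ge\gamma\big(Mh-|\lambda^{\mathcal A^c}|_\infty\big)-\max_j\|E_{j\bullet}\|=2Ch-o_p(h).$$

This bound does not depend on $x$ or $i$, and $C\ge1$. So w.p.a.1 all such $x$ have $\|x\|_a>|\mathcal A|$. □

## 5 Minimizing the ℓ₁-norm

**Definition 2.** *Let $s=\operatorname{sign}(\lambda^{\mathcal A})$ and*

$$\mu=\min\big\{|v^{\mathcal A^c}|_1-|\langle s,v\rangle| \;:\; v\in\operatorname{span}\Lambda^*,\ v\perp\lambda,\ |v|_2=1\big\}.$$

*We write $k\in\mathcal I_{\ell_1}$ if $\mu>c_{min}n^{-1/4}$ for some $c_{min}>0$ and all large $n$.*

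This is Definition 3 of F25 divided by $n$, since the quantity $\beta^k(v)$ there equals $n|\langle s,v\rangle|$. Note that $\mu\le1$. Both results in this section are deterministic.

**Theorem 1.** *Suppose $\mu>2\sqrt\delta$. Every $x\in S$ satisfies*

$$|x|_1-|u|_1\ \ge\ \mu t-t^2-\delta,\qquad t=|x-\lambda|_2. \tag{4}$$

*Moreover, there is a local minimum $\bar\lambda$ with $|\bar\lambda|_1\le|u|_1$ and $|\bar\lambda-\lambda|_2\le2\delta/\mu$.*

*Proof.* Write $x=\lambda+v+g$, where $v$ is the projection of $x$ onto the part of $\operatorname{span}\Lambda^*$ orthogonal to $\lambda$. The component of $g$ along $\lambda$ has length $1-\langle x,\lambda\rangle=t^2/2$. The rest of $g$ is the residual of $x$ from $\operatorname{span}\Lambda^*$, which has length at most $\epsilon$ by (1). So $|g|_2\le t^2/2+\epsilon$. Treating $\mathcal A$ and $\mathcal A^c$ separately gives

$$|\lambda+v|_1\ \ge\ \langle s,\lambda+v\rangle+|v^{\mathcal A^c}|_1-\rho\ \ge\ |\lambda|_1-2\rho+\mu|v|_2 .$$

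Since $|v|_2\ge t-|g|_2$, it follows that $|x|_1\ge|\lambda|_1-2\rho+\mu t-2|g|_2$. Together with $|\lambda|_1\ge|u|_1-\epsilon$, this proves (4).

Let $\bar\lambda$ minimize $|\cdot|_1$ on the compact cap $\{x\in S:|x-\lambda|_2\le\mu/2\}$. The cap contains $u$ because $\epsilon\le\delta<\mu/2$. At $x=\bar\lambda$, (4) therefore gives $0\ge\mu t/2-\delta$. Hence $t\le2\delta/\mu<\mu/2$, so $\bar\lambda$ is interior to the cap and is a local minimum. □

With (2), this yields the conclusion of Theorem 3 of F25. The selection step may prefer another local minimum close to $\bar\lambda$, so we bound those as well.

**Proposition 2.** *Suppose Assumption 1 holds. Let $x$ be a local minimum with $|x|_1\le|u|_1$. If $|x-\lambda|_\infty\le c/3$ and $|u-\lambda|_\infty\le c/3$, then $|x-u|_2^2\le2(C+c)\delta$.*

*Proof.* Put $y=2x-u$. For small $\theta>0$, local minimality gives

$$|x|_1+\theta|y|_1\ \ge\ |x+\theta y|_1\ \ge\ |x|_1|x+\theta y|_2\ \ge\ |x|_1(1+\theta\langle x,y\rangle).$$

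Thus $|y|_1\ge|x|_1\langle x,y\rangle=|x|_1(1+\tfrac12|x-u|_2^2)$. On the other hand, $x$, $u$ and $y$ all have the signs of $\lambda$ on $\mathcal A$, so

$$|y|_1\ \le\ 2|x|_1-|u|_1+2|u^{\mathcal A^c}|_1\ \le\ |x|_1+2(\rho+\epsilon)\ \le\ |x|_1+\delta .$$

Hence $|x|_1|x-u|_2^2\le2\delta$. Finally, $1=|x|_2^2\le|x|_\infty|x|_1\le(C+c)|x|_1$. □

## 6 Combining the Two Norms

The *candidates* are the local minima and the columns of $\Lambda^0$. Algorithm 2 of F25 selects $r$ linearly independent candidates with the smallest total $\|\cdot\|_a$. We use the following version, which includes Amendments 1 and 2.

**Algorithm 1.** *Fix a tolerance $\tau\in(0,1/C)$.*

1. *List the candidates in increasing order of $\|\cdot\|_a$. Among ties, put local minima first, in increasing order of $|\cdot|_1$.*
2. *Go through the list. Keep a candidate if its $|\cdot|_2$-distance from the span of those already kept exceeds $\tau$.*
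3. *Return the kept vectors as the columns of $\tilde\Lambda$.*

Exactly $r$ vectors are kept. Otherwise some $y\in S$ is orthogonal to all of them. Some column of $\Lambda^0$ has inner product at least $r^{-1/2}$ with $\pm y$. Since $r=\operatorname{tr}(HH^{-1})\le C^2$, this exceeds $\tau$, and that column would have been kept.

Amendment 3 is the condition

$$\mu>2\sqrt\delta\quad\text{w.p.a.1}. \tag{5}$$

For $k\in\mathcal I_{\ell_1}$, it holds if $c_{min}^2\ge4\sqrt n\,\delta$ w.p.a.1. It is automatic if $n^{1/4}\mu\to\infty$.

**Theorem 2.** *Suppose Assumptions 1 and 2 and condition (5) hold, and $k\in\mathcal I_{\ell_0}\cap\mathcal I_{\ell_1}$. Then some column $\tilde\lambda_{\bullet l}$ of $\tilde\Lambda$, with a suitable sign, satisfies*

$$\tilde\lambda_{il}=\lambda^*_{ik}+O_p(n^{-1/4})\ \text{ for each } i,\qquad \frac1n\|\tilde\lambda_{\bullet l}-\lambda^*_{\bullet k}\|^2=O_p(n^{-1/2}).$$

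*More precisely, the two errors are $O_p(n^{-1/2}\mu^{-1})$ and $O_p(n^{-1}\mu^{-2})$.*

*Proof.* Fix $\gamma>0$ so small that $6C\gamma<c$ and $(1+1/\tau)^r\gamma<1-C\tau$. All statements below hold w.p.a.1.

Take $\bar\lambda$ from Theorem 1, so that $|\bar\lambda-\lambda|_2=O_p(n^{-1/4})$. By (2), $w_k(\bar\lambda)=1+o_p(1)$, and both $|\bar\lambda-\lambda|_\infty$ and $|u-\lambda|_\infty$ are $o_p(h)$. In particular, $\|\bar\lambda\|_a=|\mathcal A|$.

*Step 1: Some kept vector $x$, listed no later than $\bar\lambda$, has $|w_k(x)|>\gamma$.* Suppose not, and consider the vectors kept before $\bar\lambda$. Let $\alpha_j$ be the norm of the linear functional $w_k$ on the span of the first $j$ of them, with $\alpha_0=0$. The next Gram–Schmidt unit vector has $|w_k|\le(\gamma+\alpha_j)/\tau$. Hence $\gamma+\alpha_{j+1}\le(1+1/\tau)(\gamma+\alpha_j)$, and so $\alpha_j\le(1+1/\tau)^r\gamma$.

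If $y$ is the projection of $\bar\lambda$ onto the span of these vectors, (1) gives

$$C|\bar\lambda-y|_2\ \ge\ w_k(\bar\lambda)-w_k(y)\ \ge\ w_k(\bar\lambda)-(1+1/\tau)^r\gamma\ >\ C\tau .$$

So $\bar\lambda$ is itself kept, a contradiction.

*Step 2: This $x$ attains the rate.* Since $\|x\|_a\le\|\bar\lambda\|_a=|\mathcal A|$, Proposition 1 gives $\|w_{-k}(x)\|\le\gamma$. By (1), $|x-w_k(x)\lambda|_\infty\le C\gamma+o_p(1)$. Both $x$ and $\lambda$ have unit length, so $|w_k(x)|$ differs from $1$ by at most the same amount. After a change of sign if needed,

$$|x-\lambda|_\infty\le2C\gamma+o_p(1)<c/3 .$$

Thus $\|x\|_a\ge|\mathcal A|$, and $x$ is tied with $\bar\lambda$. By the tie rule, $x$ is a local minimum with $|x|_1\le|\bar\lambda|_1\le|u|_1$.

Let $t=|x-\lambda|_2\le|x-u|_2+\epsilon$. Proposition 2 gives $t^2=O_p(n^{-1/2})$, and then (4) gives $\mu t\le t^2+\delta=O_p(n^{-1/2})$. The entrywise bounds follow from (2). □

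**Remark 2.** Scanning vectors by increasing weight, and keeping each one that is independent of those already kept, yields a basis of least total weight (Edmonds 1971). With $\tau=0$, Algorithm 1 therefore returns a solution of the algorithm in F25. If that solution has smallest singular value above $\tau\sqrt n$, the run with tolerance $\tau$ makes the same decisions. So the tolerance matters only when the original output is nearly singular.

We claim no novelty for such a safeguard. As we recall, the software of Freyaldenhoven and Kobler (2025) also screens out nearly collinear candidates.

## 7 Counterexamples

Example $m$ shows that Theorem 2 fails if Amendment $m$ alone is removed. Each example satisfies Assumptions 2 and 3 of F25, and so refutes Theorem 4 of F25 under the pointwise reading.

All vectors are constant on blocks of indices, and we list one value per block. We write $\hat p=p/|p|_2$ and let $n\to\infty$ along the indicated sizes. Assumption 2(e) of F25 holds in each case because, for fixed $w$, each block value of $\Lambda^*w$ is either $o(h)$ or of larger order than $h$.

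**Example 1 (no tolerance).** Take three equal blocks, $b=\sqrt{3/2}$, $\eta=n^{-1/2}$, $H=I$, and

$$\lambda^*_{\bullet1}=(\sqrt3,0,0),\qquad \lambda^0_{\bullet1}=(\sqrt{3-2\eta^2},\eta,-\eta),\qquad \lambda^*_{\bullet2}=\lambda^0_{\bullet2}=(0,b,b).$$

The true supports are disjoint. So for both factors, $\mu$ is a positive constant and (3) holds with right side zero. The objective is given by

$$3\,|\lambda^0_{\bullet1}\cos\theta+\lambda^0_{\bullet2}\sin\theta|_1=\sqrt{3-2\eta^2}\,|\cos\theta|+2\max\{\eta|\cos\theta|,\ b|\sin\theta|\}.$$

Its local minima are $\pm\lambda^*_{\bullet2}$ and the points with $\tan\theta=\pm\eta/b$. The latter include two independent vectors with $\|\cdot\|_a=n/3$, whereas $\|\lambda^*_{\bullet2}\|_a=2n/3$. Every solution of the original algorithm therefore consists of two near copies of $\pm\lambda^*_{\bullet1}$. The second factor is lost.

**Example 2 (arbitrary ties).** Take two equal blocks, $\lambda^*_{\bullet1}=(\sqrt2,0)$ and $\lambda^*_{\bullet2}=(0,\sqrt2)$. Both factors qualify as in Example 1. Let $E=0$ and let $H$ be the rotation by the angle $n^{-1/8}$. For large $n$, every candidate has $\|\cdot\|_a=n/2$. So $\tilde\Lambda=\Lambda^0$ is a solution, and its error is of order $n^{-1/8}$.

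**Example 3 (margin too small for the noise).** Fix an integer $K\ge1$. Take blocks of sizes $j^4,j^4,j^4,Kj^3$, put $\eta=K/j$, and let

$$p=(1,2,\eta^2,-\eta),\qquad q=(-2,1,1,1).$$

These vectors are orthogonal. Let $\Lambda^*=[\hat p\ \ \hat q]$ and $E=0$, and let $H$ be the rotation by $\pi/4$. For $k=1$, let $\mathcal A$ be the first two blocks.

Then $\sum_{i\notin\mathcal A}|p_i|=2K^2j^2=O(\sqrt n)$. The left side of (3) is $j^4+Kj^3$, and the right side is at most $j^4$. Also $\mu=Kj^3/(n|q|_2)$, so $n^{1/4}\mu\to K/(3^{3/4}\sqrt2)$. Thus $1\in\mathcal I_{\ell_0}\cap\mathcal I_{\ell_1}$, and a large $K$ meets any prescribed $c_{min}$.

At the normalization of $p+\theta q$, the objective is proportional to

$$G(\theta)=\frac{|1-2\theta|+|2+\theta|+|\theta+\eta^2|+\eta|\theta-\eta|}{\sqrt{5+\eta^3+\eta^4+(6+\eta)\theta^2}} .$$

A local minimum has a zero entry, so it must have $\theta\in\{-2,-\eta^2,\eta,1/2\}$. The right derivative of $\log G$ is $-\eta/3+O(\eta^2)$ at $\theta=-\eta^2$, and $\eta/3-6\eta/5+O(\eta^2)$ at $\theta=\eta$. Both are negative for large $j$, so neither point is a local minimum. Hence no candidate approaches $\pm\lambda^*_{\bullet1}$.

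This example also refutes Theorem 3 of F25. Here $\mu/\sqrt\delta\to0.23\ldots$, so condition (5) is sharp up to its numerical constant.

**Example 4 (pointwise counting condition).** Take three equal blocks and $\eta=\sqrt h$. The vectors

$$p_1=(0,1+\eta,-1),\qquad p_2=(1+\eta,0,\eta-1),\qquad p_3=(1,\eta-1,0)$$

lie in one plane. Let $\Lambda^0$ be an orthonormal basis of it, and let $\Lambda^*$ consist of any two of $\hat p_1,\hat p_2,\hat p_3$. Then $E=0$, $H$ is bounded, and $\mu\to\sqrt2/3$ for both columns.

On the block shared by the two columns, the absolute ratio of their entries differs from $1$ by an amount of exact order $\eta$. Since $\eta\to0$ and $\eta/h\to\infty$, the right side of (3) is eventually zero for each fixed $z\ne0$. The left side is $n/3$.

Both columns therefore qualify under the pointwise reading, for all three choices of $\Lambda^*$. But the three choices share the same $\Lambda^0$, and two estimated columns cannot approach three distinct directions.

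**Example 5 (unbounded $H$).** Take blocks of sizes $j^5,j^8,j^8$. Let the columns of $\Lambda^*$ be the normalizations of $(1/j,1,0)$, $(0,0,1)$ and $(1,0,1)$. Let $\Lambda^0$ consist of the normalized block indicators. Then $E=0$, and $H^{-1}=\Lambda^{0\prime}\Lambda^*/n$ is bounded.

For $k=1$, let $\mathcal A$ be the second block. Assumption 1 holds, and (3) holds with right side zero. The vectors in Definition 2 are $v=(b,-bj^{-4},d)$ with $b^2(j^5+1)+d^2j^8=n$. Their margin is $\big(|b|(j^5-j^4)+|d|j^8\big)/n$. So $\mu$ is at least of order $n^{-3/16}$, and (5) holds.

The only candidates are the columns of $\Lambda^0$ and their negatives. The one that approaches $\lambda^*_{\bullet1}$ vanishes on the first block. Its error at $i=1$ is therefore of order $1/j$, that is, $n^{-1/8}$.

## 8 Conclusion

Consistency of the ℓ₁-rotation follows from one inequality on the sphere, a first-order condition, and a count. With five amendments, none of which can be dropped, these give the full conclusion of the main theorem of F25. The resulting rate is $n^{-1/2}\mu^{-1}$. It equals $n^{-1/4}$ at the smallest admissible margin, and it matches the rate of the initial estimate when the margin is bounded away from zero.
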